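\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\title{Sharp conditions for efficient estimation of weighted treatment effects under adaptive two-phase sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-phase study, expensive confounders are measured on $m$ members of a cohort of size $n$. Harada and Taguri obtained the efficiency bound for propensity-score-weighted treatment effects under a known Poisson design, and attained it under rate conditions on the nuisance estimators. This leaves open which conditions are really needed, and whether other designs can weaken them.

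We answer both questions in H\"older models, allowing every dependent or sequentially adaptive design and cohorts of size $n\asymp m^\kappa$. Let the propensity score and the outcome regressions have smoothness $\alpha$ and $\beta$, and let $d_W$ of the $d$ covariates be expensive. For a three times continuously differentiable weight, the design-optimal bound is attainable locally uniformly if and only if $2s>\max(d_W,d/\kappa)$. Here $s=\alpha+\beta$ for affine weights and $s=\min(\alpha+\beta,2\alpha)$ otherwise. For rougher weights we find the critical regularity of the weight. The bound is attained by a two-wave design that spends a vanishing share of the budget on clusters of units with similar inexpensive covariates. In a large enough cohort, those covariates drop out of the smoothness requirement. No Poisson design with probabilities of order $m/n$ has this property.
\end{abstract}

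\section{Introduction}

An observational study can adjust only for the confounders that it measures, and some confounders cost too much to measure on a whole cohort. Two-phase sampling \cite{Neyman} records the inexpensive variables for everyone and the others for a subsample. Because the investigator chooses the subsample, the precision of a causal estimate depends on the design as well as on the estimator.

Design theory has concentrated on variance. With continuous confounders there is a second obstacle, the bias caused by estimating nuisance functions. This bias decides whether a variance bound can be reached at all. We show that the phase-2 design can be used to remove it, and we determine how far this can go.

Our starting point is the work of Harada and Taguri \cite{HT} on weighted average treatment effects (WATEs), whose weight is a function $h$ of the propensity score. Extending Wang et al.\ \cite{Wang}, they derive the efficiency bound under known Poisson sampling and attain it with a cross-fitted enriched doubly robust (EDR) estimator. With rate-optimal learners on H\"older classes, the usual verification of their rate conditions needs $\alpha\beta>d^2/4$, and also $\alpha>d/2$ if $h$ is not affine. They list dependent or adaptive selection, and allocation with continuous phase-1 variables, as future work.

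Three further lines of research are close to ours. First, Armstrong \cite{Armstrong} shows that adaptive designs cannot improve on the optimized independent-sampling bound, and Chiba and Morikawa \cite{CM} derive bounds for dependent survey designs. Kluger and Bates \cite{KB} treat multiwave M-estimation, and Qiu et al.\ \cite{Qiu} construct targeted two-phase estimators. These are first-order theories. Second, with complete data, Robins et al.\ \cite{R08,R09} and Liu et al.\ \cite{Liu} identify the threshold $\alpha+\beta>d/2$ for doubly robust functionals. Their class covers the average treatment effect and the numerator and denominator of the overlap effect, but not a general weight. For general weights, the complete-data theorem of Liu, Lopatto and Malenica \cite{LLM} assumes $h\in C^3$ and nuisance rates $o_p(n^{-1/4})$. Third, the thresholds $d/4$ and $1+d/(2\alpha)$ that appear below have precedents, respectively for integral functionals of a density \cite{BM,KP} and for worst-case smooth functionals in white noise \cite{INK,Nem}.

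The paper makes the following contributions.
\begin{enumerate}
\item We characterize when the best bound over all two-phase designs is attainable (Proposition~\ref{prop:main}). The condition is necessary and sufficient for every $h\in C^3$. Its dimension is $\max(d_W,d/\kappa)$, so for $\kappa>1$ efficiency is possible below the threshold of Refs.~\cite{R09,Liu}.
\item We find the critical regularity of $h$. The negative result holds for each individual weight below the threshold.
\item We give a design, an estimator and a confidence interval that attain the bound. They respect a fixed budget and allow continuous phase-1 variables. No smoothness of the covariate density and no model for the phase-1 conditional means is needed.
\item Under the Poisson design of Ref.~\cite{HT}, we weaken the sufficient conditions above to $\alpha+\beta>d/2$ and, for nonaffine $h\in C^3$, $\alpha>d/4$. These cannot be weakened further.
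\end{enumerate}

\section{Preliminaries}

\subsection{Causal Inference under General Two-Phase Designs}

Let $Z_i=(A_i,V_i,W_i,Y_i)$, $i\le n$, be independent with law $P$. The treatment $A$ is binary and $Y\in[0,1]$. The covariates are $X=(V,W)\in[0,1]^{d_V}\times[0,1]^{d_W}$, with $d_V,d_W\ge1$ and $d=d_V+d_W$. Phase 1 reveals either $S=(A,V)$ or $S=(A,V,Y)$; all results hold in both cases.

\begin{definition}[Design and procedure]
A design with budget $m$ selects at most $m$ distinct units, one at a time, and observes their complete records $Z_i$. Each choice may depend on $S_1,\dots,S_n$, on the records already obtained, and on independent randomization. A procedure consists of a design and an estimator for each $m$.
\end{definition}

Limits are taken as $m\to\infty$, with $n\ge m$, $n\asymp m^\kappa$ for some $\kappa\ge1$, and $m/n\to\rho\in[0,1]$.

Write $\pi_a(x)=P(A=a\mid X=x)$, $\pi=\pi_1$, $\mu_a(x)=E(Y\mid A=a,X=x)$ and $\tau=\mu_1-\mu_0$. Let $h$ be positive and continuously differentiable on $(0,1)$. Under consistency, unconfoundedness and positivity, the WATE equals
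\[
\tau_h(P)=C_h^{-1}E[h\{\pi(X)\}\tau(X)],\qquad C_h=E[h\{\pi(X)\}].
\]
The weights $1$, $p$, $1-p$ and $p(1-p)$ give the effects in the whole population (ATE), the treated (ATT), the untreated (ATU) and the overlap population (ATO).

Fix $c\in(0,1/2)$ and $\alpha,\beta>0$, and put $I=[c,1-c]$. Let $H^\alpha$ be the H\"older ball of a fixed radius $R\ge1$. Its members have derivatives of order less than $\alpha$ bounded by $R$, and those of order $\lceil\alpha\rceil-1$ are H\"older continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $R$. The model $\cP$ consists of the laws for which $X$ has a density with values in $[c,1/c]$ and
\[
\pi(x)\in I,\qquad \pi\in H^\alpha,\qquad \mu_0,\mu_1\in H^\beta.
\]

\subsection{Semiparametric Theory}

As in Ref.~\cite{HT}, the full-data efficient influence function is $\phi=(N_F-\tau_hD_F)/C_h$, where
\begin{align*}
D_F&=h(\pi)+h'(\pi)(A-\pi),\\
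N_F&=h(\pi)\Big\{\frac{A(Y-\mu_1)}{\pi_1}-\frac{(1-A)(Y-\mu_0)}{\pi_0}\Big\}+D_F\,\tau(X).
\end{align*}
Let $g(S)=E(\phi\mid S)$ and $\sigma^2(S)=\Var(\phi\mid S)$; we use bounded versions of both. Under Poisson sampling with probabilities $q(S)$, the bound of Ref.~\cite{HT} on the $\sqrt n$ scale is
\[
\cV_h(q)=E(g^2)+E(\sigma^2/q).
\]

\begin{definition}[Locally uniform efficiency]\label{def:reg}
A procedure is regular on $\cP$ if, for each $P\in\cP$, there is a law $\mathcal L_P$ such that $\sqrt m\{\hat\tau-\tau_h(P_m)\}\overset{d}{\to}\mathcal L_P$ under every sequence $P_m\in\cP$ that converges to $P$ in total variation. It is efficient on $\cP$ if $\mathcal L_P=N(0,\cV^*_h(P))$, with $\cV^*_h$ defined in \eqref{eq:V} below.
\end{definition}

We write $PH=\int H\,dP$. Constants in $\lesssim$ do not depend on $m$ or on $P\in\cP$. The letter $\gamma$ denotes a positive exponent that may decrease from line to line.

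\section{Semiparametric Efficiency Bound and Its Attainability}

With $0/0=0$, define
\[
\lambda=\inf\Big\{l>0:E\frac{\sigma}{\max(l,\rho\sigma)}\le1\Big\},\qquad t=\max(\lambda,\rho\sigma),\qquad w^*=\frac{\sigma}{t},
\]
and
\begin{equation}\label{eq:V}
\cV_h^*(P)=\rho E(g^2)+\Gamma,\qquad \Gamma=E(\sigma t).
\end{equation}
For $\rho>0$, $\rho w^*$ is the capped Neyman allocation and $\cV^*_h=\rho\inf\{\cV_h(q):Eq\le\rho\}$. For $\rho=0$, $\cV^*_h=(E\sigma)^2$.

\begin{proposition}[Bound over all designs]\label{prop:bound}
Let $P\in\cP$, and let $L\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Every procedure satisfies
\begin{equation}\label{eq:LAM}
\lim_{M\to\infty}\liminf_{m\to\infty}\sup_{P':\,|dP'/dP-1|\le M/\sqrt m}E_{P'}L[\sqrt m\{\hat\tau-\tau_h(P')\}]\ \ge\ EL\{N(0,\cV^*_h(P))\}.
\end{equation}
\end{proposition}

As in Ref.~\cite{HT}, the bound refers to the model without smoothness restrictions. Proposition~\ref{prop:bound} adapts Armstrong's argument \cite{Armstrong} to an adaptive order of selection and a possibly vanishing sampling fraction. It supplies the benchmark for our main result.

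Let $r_h=\sup\{r:h\in C^r(I)\}\in[1,\infty]$ be the H\"older regularity of the weight. Put
\[
s=\begin{cases}\alpha+\beta,&h\text{ affine on }I,\\ \min(\alpha+\beta,2\alpha),&\text{otherwise,}\end{cases}
\]
and
\[
d_*=\max\Big(d_W,\frac d\kappa\Big),\qquad r_*=\max\Big\{1+\frac{d_W}{2\alpha},\ \frac1\kappa\Big(1+\frac d{2\alpha}\Big)\Big\}.
\]

\begin{proposition}[Main result]\label{prop:main}\leavevmode
\begin{enumerate}
\item[(a)] If $2s>d_*$ and $r_h>r_*$, some procedure is efficient on $\cP$.
\item[(b)] If $2s\le d_*$ or $r_h<r_*$, no procedure is regular on $\cP$.
\item[(c)] If $2s<d_*$ or $r_h<r_*$, there is $\gamma>0$ such that every procedure satisfies
\[
\limsup_{m\to\infty}\ \sup_{P\in\cP}P\{|\hat\tau-\tau_h(P)|>m^{-1/2+\gamma}\}\ge1/2.
\]
\end{enumerate}
In particular, for $h\in C^3(I)$ an efficient procedure exists if and only if $2s>d_*$.
\end{proposition}

To obtain the last statement, note that $r_h=\infty$ for affine $h$. Otherwise $2s>d_*$ gives $\alpha>d_*/4$, so that $r_*\le1+d_*/(2\alpha)<3$. Part (a) follows from the construction in the next section. Appendix~\ref{app} contains the proofs.

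\section{Estimation}\label{sec:est}

Assume $2s>d_*$ and $r_h>r_*$. Fix a noninteger $r\in(r_*,r_h)$, let $K=\lfloor r\rfloor$, and choose $\gamma_0>0$ with
\begin{equation}\label{eq:slack}
(1+2\gamma_0)d_*<2s,\qquad (1+2\gamma_0)r_*<r.
\end{equation}
Divide the range of $V$ into cubes of side $\Delta=1/\lfloor(n/m)^{1/d_V}\rfloor$, called strata. Each stratum holds on the order of $m$ cohort members. When the cohort is large, $V$ varies little within a stratum, and the nuisance functions are easier to estimate there. We use this to estimate the bias of an EDR estimator.

\subsection{Estimation within a Stratum}

For a stratum $U$, let $P_U$ be the law of $Z$ given $V\in U$. For a bandwidth $b\le1$, cut each $V$-edge of $U\times[0,1]^{d_W}$ into $\lceil\Delta/b\rceil$ equal parts and each $W$-edge into $\lceil1/b\rceil$ equal parts. The number of resulting boxes is
\begin{equation}\label{eq:M}
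M(b)\lesssim b^{-d_W}+\Delta^{d_V}b^{-d}.
\end{equation}
The \emph{box estimator} of $\pi$ rescales each box to the unit cube and regresses $A$ on the monomials of degree at most $\lceil\max(\alpha,\beta)\rceil$. That of $\mu_a$ regresses $Y$ on them among records with $A=a$. A fit is set to zero if it has no data or if its averaged Gram matrix has an eigenvalue below $c^3\lambda_0/2$. Here $\lambda_0$ is the least eigenvalue of the Gram matrix under the uniform law.

For $\tilde p\in I$, let $T$, $T_1$ and $T_0$ be the Taylor polynomials of degree $K$ at $\tilde p$ of $h(p)$, $h(p)/p$ and $h(p)/(1-p)$. Consider
\begin{equation}\label{eq:G}
AT_1(p)(Y-u_1)-(1-A)T_0(p)(Y-u_0)+\{T(p)+T'(p)(A-p)\}(u_1-u_0).
\end{equation}
This is a polynomial in $p$ of degree at most $K$. Replace each power $p^j$ by the average of all products of $j$ distinct members of $p_1,\dots,p_K$, and call the result $G(Z;\tilde p,p_1,\dots,p_K,u_0,u_1)$.

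\begin{definition}[Cluster estimator]
A cluster of order $k$ consists of $K+3$ groups of $k$ independent records from $P_U$. Put
\[
\tilde b=k^{-(1/2+\gamma_0)/(r\alpha)},\qquad b=k^{-(1/2+\gamma_0)/s}.
\]
The first group gives a box estimator $\tilde\pi$ with bandwidth $\tilde b$, projected onto $I$. With bandwidth $b$, the next $K$ groups give $\hat\pi^{(1)},\dots,\hat\pi^{(K)}$, and one more group gives $\hat\mu_0$ and $\hat\mu_1$. With $\mathbb E_k$ denoting the average over the last group, set
\[
\hat\psi_k=\mathbb E_k\,G\{Z;\tilde\pi(X),\hat\pi^{(1)}(X),\dots,\hat\pi^{(K)}(X),\hat\mu_0(X),\hat\mu_1(X)\}.
\]
The denominator version uses $T(p)+T'(p)(A-p)$ in place of \eqref{eq:G}.
\end{definition}

The construction combines Taylor expansion with sample splitting \cite{INK,KP,KL} and separately fitted undersmoothed regressions \cite{NR}.

\begin{proposition}\label{prop:cluster}
There is $\gamma>0$ such that $E(\hat\psi_k-\mathbb E_kN_F)^2\lesssim k^{-1-2\gamma}$, uniformly over $P\in\cP$, strata $U$ and $k\le m$. The denominator version satisfies the same bound with $D_F$.
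\end{proposition}

\subsection{A Two-Wave Design and the Corrected Enriched Estimator}

Large clusters have small bias, but the budget allows only a few of them, and these would represent the strata poorly. We therefore use many small clusters and few large ones. They are linked by the antithetic differences of multilevel Monte Carlo \cite{BHR,Giles}. The remaining budget follows an allocation estimated from a pilot, as in Ref.~\cite{HHK}.

Let $\epsilon=1/\log m$ and $m_0=\lceil\sqrt m\rceil$. Let $k_j=2^j\lceil\exp\sqrt{\log m}\rceil$, and let $J$ be the largest $j$ with $k_j\le m/\log^3m$. Split the cohort by index into two pilots of size $m_0$, a set of $2k_J$ anchors, a reserve of size $\lceil\epsilon n\rceil$, and a main part of size $n_1\sim n$. Divide the range of $S$ into \emph{classes} according to $A$ and a dyadic grid in the other coordinates. Use the finest grid that gives at most $\log m$ classes.

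\begin{definition}[Cluster-corrected EDR procedure]\label{def:proc}\leavevmode
\begin{enumerate}
\item Measure both pilots. From the first, fit box estimators on $[0,1]^d$ with bandwidth $m_0^{-1/(2d)}$, projecting the propensity fit onto $I$. Substitute them into $N_F$ and $D_F$ to obtain $\hat N$ and $\hat D$.
\item For $j=0,\dots,J$, form $k_J/k_j$ clusters of order $k_j$. For each cluster, take a new anchor and measure the first $(K+3)k_j$ unused reserve units in its stratum. Compute
\[
\Theta_0=\hat\psi_{k_0}-\mathbb E_{k_0}\hat N,\qquad \Theta_j=\hat\psi_{k_j}-\tfrac12(\hat\psi'_{k_{j-1}}+\hat\psi''_{k_{j-1}})\quad(j\ge1),
\]
where $\hat\psi'$ and $\hat\psi''$ use the first and second halves of every group. Let $\hat B_N$ be the sum over $j$ of the average of $\Theta_j$ over its clusters. Define $\hat B_D$ likewise.
\item Let $\hat P$ be the empirical law of the second pilot. Let $\hat g_H(S)$ be the class mean of a function $H$ under $\hat P$, taken as zero on empty classes. Let $\tilde\tau$ be $\hat P\hat N/\hat P\hat D$ truncated to $[-1,1]$, and put $\tilde F=\hat N-\tilde\tau\hat D$. Let $\hat w$ minimize $\hat P\{(\tilde F-\hat g_{\tilde F})^2/w\}$ over functions $w$ that are constant on classes and satisfy
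\[
\epsilon\le w\le\min(1/\epsilon,n/m),\qquad \hat Pw\le1-3\epsilon.
\]
\item Select main units independently with probability $\hat q(S)=(m/n)\hat w(S)$. With selection indicators $\delta_i$, put
\[
\Psi_i(H)=\hat g_H(S_i)+\frac{\delta_i}{\hat q(S_i)}\{H(Z_i)-\hat g_H(S_i)\},
\]
and let $\bar\Psi(H)$ be its average over the main part. Report
\[
\hat\tau=\frac{\bar\Psi(\hat N)+\hat B_N}{\hat C},\qquad \hat C=\bar\Psi(\hat D)+\hat B_D.
\]
\end{enumerate}
If a step is undefined, exhausts a stratum or would exceed the budget, stop and report zero.
\end{definition}

The units in steps 1 and 2 are chosen from phase-1 data alone, so two waves of measurement suffice.

\subsection{Efficiency and Variance Estimation}

\begin{proposition}\label{prop:eff}
The procedure of Definition~\ref{def:proc} is efficient on $\cP$, and it gives equality in \eqref{eq:LAM} at every $P\in\cP$. Along every sequence in Definition~\ref{def:reg},
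\[
\hat\cV=\frac{m}{n_1^2\hat C^2}\sum_{i\in\mathrm{main}}\Psi_i(\hat N-\hat\tau\hat D)^2\overset{p}{\to}\cV_h^*(P).
\]
Wald intervals with standard error $(\hat\cV/m)^{1/2}$ therefore have the nominal limiting coverage whenever $\cV^*_h(P)>0$.
\end{proposition}

\paragraph{Remark 1}
The proof uses only that $\hat N$ and $\hat D$ are bounded and have $L_2$ error $O_p(m^{-\gamma})$ for some $\gamma>0$. Any learner with these properties may be used in step 1.

\section{Further Methodological Considerations}

\subsection{Poisson Sampling with Known Probabilities}

The correction also applies to data already collected under the design of Ref.~\cite{HT}. In part (a) below we set $m=n$, so that $\kappa=1$, $d_*=d$ and $r_*=1+d/(2\alpha)$.

\begin{proposition}\label{prop:poisson}\leavevmode
\begin{enumerate}
\item[(a)] Let phase 2 be Poisson with a known, fixed $q(S)\ge q_{\min}>0$. If $2s>d$ and $r_h>1+d/(2\alpha)$, some estimator is regular on $\cP$ with limit $N(0,\cV_h(q))$. If $2s\le d$ or $r_h<1+d/(2\alpha)$, no estimator is regular on $\cP$.
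\item[(b)] Let phase 2 be Poisson with prespecified $q_m(S)\le Cm/n$ for a constant $C$. Whatever the value of $\kappa$, parts (b) and (c) of Proposition~\ref{prop:main} hold for this design with $d_*$ and $r_*$ replaced by $d$ and $1+d/(2\alpha)$.
\end{enumerate}
\end{proposition}

\subsection{When Does a Larger Cohort Help?}

Once $n/m\to\infty$, the bound equals $(E\sigma)^2$, and enlarging the cohort does not lower it. The smoothness needed to reach the bound keeps falling, however, until $n\asymp m^{d/d_W}$. From then on it depends only on the number of expensive covariates. Table~\ref{tab} gives an example.

\begin{table}[h]
\centering
\caption{Smoothness required for the ATE, ATT, ATU or ATO when $\alpha=\beta$, $d_V=8$ and $d_W=2$. The last three rows are necessary and sufficient.}\label{tab}
\begin{tabular}{lc}\toprule
Design and estimator&Condition\\\midrule
Fixed Poisson design, EDR with product-rate conditions \cite{HT}&$\alpha>5$\\
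Fixed Poisson design, Proposition~\ref{prop:poisson}&$\alpha>2.5$\\
Definition~\ref{def:proc}, $n\asymp m^2$&$\alpha>1.25$\\
Definition~\ref{def:proc}, $n\asymp m^\kappa$ with $\kappa\ge5$&$\alpha>0.5$\\\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Dependent selection does not lower the Neyman bound for a WATE, but it enlarges the range of models in which the bound can be attained. For weights in $C^3$ we have determined this range exactly, including its boundary. For rougher weights, only the case $r_h=r_*$ with $2s>d_*$ remains undecided.

The results have limits. They concern bounded outcomes, strict overlap and H\"older nuisance functions, whereas the rate conditions of Ref.~\cite{HT} can also be checked for other function classes. The procedure uses the constant $c$ and lower bounds on $\alpha$ and $\beta$. Its tuning was chosen to simplify the proofs, and we have not studied its finite-sample performance. Data-driven tuning is the main step still needed for practical use.

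\appendix
\section{Proofs and Derivations}\label{app}

\subsection{Proof of Proposition~\ref{prop:bound}}

By its definition, $w^*$ is bounded, $\rho w^*\le1$ and $Ew^*\le1$, and $Ew^*=1$ if $\lambda>0$. (If $\rho=\lambda=0$, then $\sigma=0$ almost surely and we take $\sigma\equiv0$.) Also $w^*=1/\rho$ wherever $t>\lambda$. Hence
\begin{equation}\label{eq:dual}
\Gamma=E(t^2w^*)=\lambda^2+\rho^{-1}E(t^2-\lambda^2).
\end{equation}
If $\rho=0$, then $t\equiv\lambda$ and the last term is absent.

If $|dP'/dP-1|\le M/\sqrt m$, the nuisance functions of $P'$ and $P$ differ uniformly by $O(m^{-1/2})$. Conditioning on $X$ in $P'\phi$ and using the continuity of $h'$ gives
\begin{equation}\label{eq:diff}
\tau_h(P')-\tau_h(P)=P'\phi+o(m^{-1/2}).
\end{equation}

We may assume $\cV^*_h>0$ and that exactly $m$ units are selected. Fix $\nu>0$ and let $u=1\{\sigma>\nu\}\,t(\phi-g)/\sigma$. This function is bounded, with $E(u\mid S)=0$ and $E(u^2\mid S)\le t^2$. Define
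\[
dP_\theta/dP=\{1+\theta\sqrt m\,g(S)/n\}\{1+\theta u(Z)/\sqrt m\}.
\]
By \eqref{eq:diff}, $\sqrt m\{\tau_h(P_\theta)-\tau_h(P)\}\to\theta\dot\tau_\nu$, where $\dot\tau_\nu=\rho E(g^2)+E(\sigma t1\{\sigma>\nu\})$.

The selection probabilities cancel in the likelihood ratio. That ratio is thus the product of the first factor over the cohort and the second factor over the selected units. Given the past, a newly selected record has law $P(\cdot\mid S_i)$ under $P$, so the terms $u(Z_i)/\sqrt m$ are martingale differences. By \eqref{eq:dual}, their predictable variation satisfies
\[
\Gamma_m=\frac1m\sum_{i\text{ selected}}E(u^2\mid S_i)\le\lambda^2+\frac1m\sum_{i=1}^n\{t^2(S_i)-\lambda^2\}\overset{p}{\to}\Gamma.
\]
Following Ref.~\cite{Armstrong}, append $m$ conditionally independent normal observations with mean $\theta\{(\Gamma-\Gamma_m)_+/m\}^{1/2}$ and variance one. The total predictable variation of the score now tends in probability to $\rho E(g^2)+\Gamma=\cV^*_h$. A second-order expansion of the logarithm and the martingale central limit theorem give local asymptotic normality with information $\cV_h^*$.

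For such experiments, the local asymptotic minimax theorem \cite[Theorem~3.11.5]{VW} bounds the supremum, over finite sets of $\theta$, of the lower limit of the maximal risk from below by $EL\{N(0,\dot\tau_\nu^2/\cV^*_h)\}$. Finally, $\dot\tau_\nu\to\cV^*_h$ as $\nu\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:main}(b) and (c)}\label{app:lower}

We may take $S=(A,V,Y)$, since a procedure is free to ignore $Y$ at phase 1. The arguments also hold if the budget is multiplied by a constant. They use mixtures over local perturbations, as in Refs.~\cite{BM,R09}, and moment matching, as in Ref.~\cite{LNS}.

\paragraph{Perturbations that phase 1 cannot detect.}
Fix a smooth nonzero $\zeta:[0,1]\to[0,1/4]$ that vanishes on $[0,1/2]$ and satisfies $1/2+\zeta(w_1)\in H^\beta$. For $p\in I$, let $P^p\in\cP$ be the law with $X$ uniform, $A\sim\mathrm{Bernoulli}(p)$ independent of $X$, and $Y\mid A,X\sim\mathrm{Bernoulli}\{1/2+A\zeta(W_1)\}$.

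Let $D\in\{d,d_W\}$, and let $1/b$ be an even integer. Cut the range of $X$ (if $D=d$) or of $W$ (if $D=d_W$) into cubes of side $b$. The $b^{-D}/2$ cubes in $\{w_1\le1/2\}$ are called cells. Fix a smooth $B$ with compact support in $(0,1)^D$ that is odd under $w_1\mapsto1-w_1$, has $|B|\le1$, and has $|B|=1$ on a set of volume at least $3/4$. Let $B_j$ be its rescaled copy on cell $j$, and put $\chi(A)=(A-p)/\{p(1-p)\}$. We use laws of the form
\begin{equation}\label{eq:pert}
dP/dP^p=1+\textstyle\sum_jB_j(X)\xi_j(A,Y),
\end{equation}
where each $\xi_j$ is a linear combination of $\chi(A)$ and $2Y-1$. Under these laws $X$ remains uniform. Since $B_j$ integrates to zero in $w_1$, the joint law of $S$ and the cell containing $X$ is the same as under $P^p$.

\subsubsection*{Case 1: $r_h<r_*$}

Choose $(D,\kappa')\in\{(d_W,1),(d,\kappa)\}$ and a noninteger $r>r_h$ such that $r\kappa'<1+D/(2\alpha)$.

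\emph{Reduction to independent records.} For given $p$, any procedure can be reproduced on the family \eqref{eq:pert}, with probability tending to one, from $n'\asymp m^{\kappa'}$ independent complete records. If $D=d$, take the whole cohort. If $D=d_W$, then $V$ is independent of $(A,W,Y)$. Take $n'=\lceil8m/c\rceil$ and simulate phase 1 from its known law. Answer each selection with the $W$ of the next unused record having the same $(A,Y)$. Each value of $(A,Y)$ has probability at least $c/4$, so the supply suffices with probability tending to one.

\emph{The priors.} Choose $\upsilon$ with
\[
\frac{\kappa'}{2\alpha+D}<\upsilon<\min\Big(\frac1{2r\alpha},\frac{\kappa'}D\Big),
\]
and let $b\asymp m^{-\upsilon}$. Then $n'b^D\to\infty$, $n'b^{D+2\alpha}\to0$ and $\sqrt m\,b^{r\alpha}\to\infty$, all at polynomial rates. Fix an even $\ell>r$ so large that $b^{-D}(n'b^{D+2\alpha})^{\ell/2}\to0$. Define
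\[
\nabla_z(p)=\sum_{i=0}^\ell(-1)^i\binom\ell ih\{p+(i-\ell/2)z\},\qquad
\Omega(y)=\max_{0\le z\le y,\ p\pm\ell z/2\in I}|\nabla_z(p)|.
\]
For noninteger $r<\ell$, the bound $\Omega(y)=O(y^r)$ implies $h\in C^r(I)$ \cite[Chapter~2]{DL}. Hence this bound fails. Put $y_m=c_1b^\alpha$ with a small constant $c_1$. Since $\Omega$ is monotone and $y_{m+1}\asymp y_m$, we have $\Omega(y_m)\ge b^{r\alpha}$ along a subsequence. We work on this subsequence and let $(p,z)=(p_m,z_m)$ attain $\Omega(y_m)$.

Take $\xi_j=\omega_jz\chi(A)$ with independent $\omega_j$. The variable $\omega_j+\ell/2$ is $\mathrm{Binomial}(\ell,1/2)$, conditioned to be even under one prior and odd under the other. The two priors have the same moments of orders below $\ell$. The outcome regressions are unchanged, and $\pi=p+z\sum_j\omega_jB_j$ takes values in $I$. It belongs to $H^\alpha$ if $c_1$ is small.

\emph{Separation.} Since $\tau=0$ on the cells, the numerator of $\tau_h$ is always $h(p)\int\zeta$, which is bounded away from zero. The function $\nabla_z$ is even in $z$. Hence the prior means of $C_h$ differ by
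\[
2^{-\ell}\Big|\int\nabla_{zB(x)}(p)\,dx\Big|\ge2^{-\ell}\Big(\frac34-\frac14\Big)\Omega(y_m)\gtrsim b^{r\alpha}.
\]
As $h$ is Lipschitz on $I$, the prior standard deviations of $C_h$ are $O(b^{\alpha+D/2})=o(b^{r\alpha})$. Thus $\tau_h$ concentrates within $o_p(b^{r\alpha})$ of two values that are separated by at least a multiple of $b^{r\alpha}$.

\emph{Distance between the mixtures.} Condition on the covariates of the $n'$ records. With probability tending to one, every cell holds $n_j\le2n'b^D$ of them. The cells are independent under both mixtures. In cell $j$, the likelihood ratio with respect to $P^p$ is $E_\omega\prod_i\{1+\omega zB_j(X_i)\chi(A_i)\}$. Products of the $\chi(A_i)$ over distinct index sets are orthogonal under $P^p$, and the terms of degree below $\ell$ agree for the two priors. The squared $L_2$ distance between the two ratios is therefore at most
\[
4\sum_{l\ge\ell}\binom{n_j}l(Cb^{2\alpha})^l\lesssim(n'b^{D+2\alpha})^\ell
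\]
for a constant $C$. Summing the square roots over cells shows that the total variation distance tends to zero.

Testing one mixture against the other now proves (c). Along a further subsequence $p_m\to p_\infty$, and all the laws used converge uniformly to $P^{p_\infty}$ in total variation. Regularity would make $\sqrt m(\hat\tau-\tau_h)$ uniformly tight over them. This proves (b).

\subsubsection*{Case 2: $2s\le d_*$ and $r_h\ge r_*$}

Take $D=d$ and $\xi_j=\omega_j(\xi'\pm\xi'')$, with independent uniform signs $\omega_j$. Let $\nu_1=c_1b^\alpha$, $\nu_2=c_1b^\beta$ and $\xi'=\nu_1\chi(A)$. Since $B$ is odd, $\tau_h$ does not depend on the signs $\omega_j$. Denote its two values by $\tau^\pm$.

If $s=\alpha+\beta$, take $p=1/2$ and $\xi''=\nu_2(2Y-1)$. On cell $j$,
\[
\pi=\frac12+\nu_1\omega_jB_j,\qquad \mu_a=\frac12\pm\frac{\nu_2\omega_jB_j}{4\pi_a},\qquad \tau=\mp\frac{\nu_1\nu_2B_j^2}{2\pi(1-\pi)}.
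\]
Both hypotheses have the same $C_h$, so $|\tau^+-\tau^-|\asymp b^s$.

Otherwise $s=2\alpha$ and $h$ is not affine. Then $\alpha\le d_*/4$, which gives $r_*>2$ and hence $h\in C^2(I)$. Take an interior point $p$ with $h''(p)\ne0$, and let $\xi''=\xi'$. The numerator of $\tau_h$ is $h(p)\int\zeta$ under both hypotheses. The denominators differ by $\nu_1^2\{h''(p)\int B^2+o(1)\}$. Again $|\tau^+-\tau^-|\asymp b^s$.

In both situations the laws belong to $\cP$ for small $c_1$ and $b$, and $\|\xi'\|_\infty\|\xi''\|_\infty\lesssim b^s$. We may assume $\|\xi'\|_\infty+\|\xi''\|_\infty\le1/2$. Let $\mathbb P^\pm$ be the two mixture laws of all observed data, and let $b_*=m^{-1/d_*}$. We claim that every design satisfies
\begin{equation}\label{eq:TV}
\TV(\mathbb P^+,\mathbb P^-)\lesssim\sqrt m\,b^s(b/b_*)^{d_W/2}+o(1)
\end{equation}
whenever $b\le b_*$ and $1/b$ grows at most polynomially.

Call each grid cube of side $b$ in the range of $V$ a column. With probability tending to one, the phase-1 data allow at most $n_*\asymp b_*^{-d_W}$ selections in any column. If $d_*=d_W$, this follows from the budget. If $d_*=d/\kappa$, the expected number of cohort members in a column is at most $nb_*^{d_V}\asymp b_*^{-d_W}$, and Chernoff's inequality with a union bound applies. Condition on such phase-1 data and on the randomization; their law is the same under both hypotheses.

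At every step, the posterior law of the signs is a product over cells. If $n_j$ units have so far been found in cell $j$, the posterior mean of $\omega_j$ is
\[
\bar\omega_j^\pm=\tanh\sum_i\operatorname{artanh}\{B_j(X_i)(\xi'\pm\xi'')(A_i,Y_i)\},
\]
where the sum runs over those units. Both $\tanh$ and $\operatorname{artanh}$ are odd and Lipschitz on the relevant ranges. Therefore
\[
|\bar\omega_j^+-\bar\omega_j^-|\lesssim n_j\|\xi''\|_\infty,\qquad|\bar\omega_j^++\bar\omega_j^-|\lesssim n_j\|\xi'\|_\infty.
\]
On cell $j$, the predictive densities of the next $W$ relative to $P^p(\cdot\mid S)$ are $1+B_j\bar\omega_j^\pm(\xi'\pm\xi'')$. They lie in $[1/2,3/2]$ and differ by $O(n_jb^s)$. Outside the cells they coincide.

Let $L_i$ be the number of earlier selections in the cell of the $i$th selected unit, with $L_i=0$ if that unit lies in no cell. The chain rule and the $\chi^2$ bound on the Kullback--Leibler divergence give
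\[
\mathrm{KL}(\mathbb P^+,\mathbb P^-)\lesssim b^{2s}E^+\sum_iL_i^2.
\]
The design chooses the column, but it cannot choose the cell. Given the past, the unit falls in any one cell of its column with probability at most $2b^{d_W}$. With $\Lambda=2n_*b^{d_W}\lesssim(b/b_*)^{d_W}$, it follows that $E^+\sum_iL_i\le m\Lambda$.

Likewise, the conditional mean of $\binom{L_i}2$ is at most $2b^{d_W}$ times the number of pairs that already share a cell in the chosen column. Each column is chosen at most $n_*$ times, and the final number of such pairs over all columns is $\sum_iL_i$. Hence $E^+\sum_i\binom{L_i}2\le\Lambda E^+\sum_iL_i$. Thus $E^+\sum_iL_i^2\le m\Lambda(1+2\Lambda)$, and Pinsker's inequality gives \eqref{eq:TV}.

If $2s<d_*$, take $b^s\sim m^{-1/2+2\gamma}$ with $\gamma$ small. The right side of \eqref{eq:TV} tends to zero, which proves (c). All the laws converge uniformly to $P^p$, so (b) follows too.

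If $2s=d_*$, take $b^s\sim zm^{-1/2}$ with a small constant $z$. Then $\theta_m=\sqrt m(\tau^+-\tau^-)$ satisfies $|\theta_m|\asymp z$. Suppose a procedure is regular. Let $f$ be the characteristic function of $\mathcal L_{P^p}$, and fix $x\ne0$ with $f(x)\ne0$. Regularity holds along every choice of signs, and hence under each mixture. Therefore
\[
(E^+-E^-)\exp\{\mathrm ix\sqrt m(\hat\tau-\tau^-)\}=f(x)(e^{\mathrm ix\theta_m}-1)+o(1).
\]
For small $z$, the right side is eventually at least a fixed multiple of $z$ in modulus. By \eqref{eq:TV}, the left side is $O(z^{1+d_W/(2s)})+o(1)$. For small enough $z$ this is a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:cluster}}

\begin{lemma}\label{lem:box}
Box estimators are bounded by a constant. Suppose they use $k$ records and $M=M(b)\lesssim k^{1-\gamma}$ boxes. Outside an event of probability smaller than every power of $1/k$, each box holds at least $c^2k/(2M)$ records. Conditionally on such box counts, the fits in different boxes are independent, and for fixed $l\ge1$, uniformly in $x$,
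\[
|E\hat\pi(x)-\pi(x)|\lesssim b^\alpha+k^{-1},\qquad\|\hat\pi(x)-\pi(x)\|_l\lesssim b^\alpha+(M/k)^{1/2}.
\]
The same bounds hold for $\hat\mu_a$, with $\beta$ in place of $\alpha$.
\end{lemma}

\begin{proof}
The eigenvalue rule and the bounded responses give boundedness. Each box has probability at least $c^2/M$, so Chernoff's inequality gives the counts. Given the counts, the records in different boxes are independent. The rescaled density of $X$ in a box is at least $c^3$, also given $A=a$. By Hoeffding's inequality, each fit uses $\gtrsim k/M$ records and passes the eigenvalue rule, except with probability exponentially small in $k/M$.

On that event the fit is a weighted sum of the responses. Its weights depend only on the regressors, are of the order of one over the number of records used, and reproduce polynomials. Taylor's theorem bounds the conditional bias, and Hoeffding's inequality bounds the centred part.
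\end{proof}

\begin{lemma}\label{lem:alg}
Let $p_l$ and $u_a$ range over a bounded set. Put $\tilde e=|\tilde p-\pi(X)|$, $e_\pi=\max_l|p_l-\pi(X)|$ and $e_\mu=\max_a|u_a-\mu_a(X)|$. Let $\iota=0$ if $h$ is affine on $I$, and $\iota=1$ otherwise. Then
\[
|E(G-N_F\mid X)|\lesssim\tilde e^{\,r}+e_\pi e_\mu+\iota e_\pi^2,\qquad|G-N_F|\lesssim\tilde e^{\,r-1}+e_\pi+e_\mu.
\]
\end{lemma}

\begin{proof}
For a polynomial $H$ of degree at most $K$, let $H[p]$ be the result of the replacement that defines $G$. It is the unique symmetric function of $p_1,\dots,p_K$ that is affine in each argument and equals $H$ on the diagonal. By uniqueness, the replacement may also be carried out in powers of $p-\pi$. Thus
\[
H[p]=H(\pi)+H'(\pi)K^{-1}\textstyle\sum_l(p_l-\pi)+O(e_\pi^2).
\]
Take $H(p)=T(p)+T'(p)(\pi-p)$. Then $H(\pi)=T(\pi)$ and $H'(\pi)=0$, and $H$ is constant if $h$ is affine. Hence $H[p]=h(\pi)+O(\tilde e^{\,r}+\iota e_\pi^2)$. Similarly, $\pi_aT_a[p]=h(\pi)+O(\tilde e^{\,r}+e_\pi)$. The first bound follows from $E(N_F\mid X)=h(\pi)\tau$ and
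\[
E(G\mid X)=\pi_1T_1[p](\mu_1-u_1)-\pi_0T_0[p](\mu_0-u_0)+H[p](u_1-u_0).
\]
The second follows term by term, using $T'(\pi)=h'(\pi)+O(\tilde e^{\,r-1})$.
\end{proof}

We now prove the proposition; it suffices to consider large $k$. For $k\le m$ we have $\Delta^{d_V}\lesssim m^{1-\kappa}\le k^{1-\kappa}$. So \eqref{eq:slack} and \eqref{eq:M} give
\[
M(\tilde b)/k\lesssim\tilde b^{2\alpha},\qquad M:=M(b)\lesssim k^{1-\gamma},\qquad\tilde b^{\,r\alpha}=b^s=k^{-1/2-\gamma_0}.
\]
By Lemma~\ref{lem:box}, $E\int\tilde e^{\,2r}dP_U\lesssim k^{-1-2\gamma_0}$.

Let $\hat G$ be $G$ with the fits substituted, and put $\Xi=P_U(\hat G-N_F)$. Given the fits, $\hat\psi_k-\mathbb E_kN_F$ has mean $\Xi$ and variance at most $k^{-1}P_U(\hat G-N_F)^2$. By the two lemmas, the expectation of this variance is $O(k^{-1-2\gamma})$. It remains to bound $E\Xi^2$.

Let $\mathcal G$ be generated by the first group and by the box counts of the next $K+1$ groups. Since $\Xi$ is bounded, we may assume that the counts are as in Lemma~\ref{lem:box}. The function $G$ is affine in each $p_l$ and in $(u_0,u_1)$, and these arguments come from independent groups. Its conditional mean is therefore obtained by replacing each of these fits by its conditional mean. Lemma~\ref{lem:alg} gives
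\[
|E(\Xi\mid\mathcal G)|\lesssim\int\tilde e^{\,r}dP_U+b^s+k^{-1}.
\]
Given $\mathcal G$, $\Xi$ is a sum of independent contributions from boxes of probability $O(1/M)$. Applying the Cauchy--Schwarz inequality in each box and then the two lemmas,
\begin{align*}
\Var(\Xi\mid\mathcal G)&\lesssim\int\tilde e^{\,2r}dP_U+\frac1M\Big(b^{2\alpha}+\frac Mk\Big)\Big(b^{2\beta}+\iota b^{2\alpha}+\frac Mk\Big)\\
&\lesssim\int\tilde e^{\,2r}dP_U+b^{2s}+\frac1k\Big(b^{2\alpha}+b^{2\beta}+\frac Mk\Big).
\end{align*}
Hence $E\Xi^2\lesssim k^{-1-2\gamma}$. The denominator version is the same calculation with $Y=A$ and $u_a=\mu_a=a$. \qed

\subsection{Proof of Proposition~\ref{prop:eff}}\label{app:eff}

Let $P_m\to P$ as in Definition~\ref{def:reg}. Write $\tau_m$, $C_m$ and $\phi_m$ for $\tau_h$, $C_h$ and $\phi$ under $P_m$; $N_F$ and $D_F$ also refer to $P_m$. Convergence in total variation and the lower bounds in $\cP$ imply that the nuisance functions converge in $L_1$. Hence $\phi_m\to\phi$ boundedly in $L_1(P)$. Lemma~\ref{lem:box}, applied on the whole cube, and the H\"older continuity of $h'$ give
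\begin{equation}\label{eq:pilot}
P_m(\hat N-N_F)^2+P_m(\hat D-D_F)^2=O_p(m^{-\gamma}).
\end{equation}
Put $F=(\hat N-\tau_m\hat D)/C_m$. Then $F$ is bounded and $P_m(F-\phi_m)^2=O_p(m^{-\gamma})$.

\paragraph{Step 1: the clusters can be formed.}
The pilots and clusters use $2m_0+(K+3)(J+1)k_J=O(\epsilon^2m)$ records. There are at most $n$ strata, and each holds at least $c\epsilon m$ reserve units in expectation. By Chernoff's inequality, with probability tending to one no stratum can be exhausted.

Extend the reserve to an infinite independent sequence. Its subsequences in the different strata are independent samples from the laws $P_{m,U}$. Clusters built from the extended reserve are thus independent, and each consists of a random stratum and independent records from that stratum. They agree with the actual clusters with probability tending to one, so we use them below. Each of their records has marginal law $P_m$.

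\paragraph{Step 2: the correction.}
Condition on the pilots. The means of the $\Theta_j$ telescope, and Proposition~\ref{prop:cluster} gives
\[
E\hat B_N=E\hat\psi_{k_J}-P_m\hat N=P_m(N_F-\hat N)+O(k_J^{-1/2-\gamma}).
\]
For $j\ge1$, the averages of $N_F$ cancel exactly in $\Theta_j$, so $E\Theta_j^2\lesssim k_j^{-1-2\gamma}$. By Jensen's inequality, $E\Theta_0^2\lesssim k_0^{-1-2\gamma}+P_m(\hat N-N_F)^2$. Therefore
\[
m\Var(\hat B_N)\le\frac m{k_J}\sum_jk_jE\Theta_j^2\lesssim\log^3m\,\{k_0^{-2\gamma}+k_0P_m(\hat N-N_F)^2\}=o_p(1),
\]
because $k_0$ grows faster than every power of $\log m$ and more slowly than every power of $m$. The same holds for $\hat B_D$. Thus
\begin{equation}\label{eq:B}
\hat B_N=P_m(N_F-\hat N)+o_p(m^{-1/2}),\qquad\hat B_D=P_m(D_F-\hat D)+o_p(m^{-1/2}).
\end{equation}

\paragraph{Step 3: the allocation.}
Let $\Pi$ denote conditional expectation given the class under $P_m$. If $H_m\to H$ boundedly in $L_1(P)$, then
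\begin{equation}\label{eq:Pi}
P_m|\Pi H_m-E_P(H\mid S)|\to0.
\end{equation}
Indeed, let $\bar H$ be the class mean of $H$ under $P$. Summing over classes gives $P_m|\Pi H_m-\bar H|\lesssim P|H_m-H|+\TV(P_m,P)$. Also $\bar H\to E_P(H\mid S)$ in $L_1(P)$ by martingale convergence.

Put $e_m=(\phi_m-\Pi\phi_m)^2$. Two applications of \eqref{eq:Pi} show that $e_m\to(\phi-g)^2$ and $\Pi e_m\to\sigma^2$ in $L_1$.

For bounded $H$ determined by the first pilot,
\[
\sum_{\text{classes }Q}|(\hat P-P_m)(H1_Q)|=O_p(m^{-1/4}\log m).
\]
Apply this to $1$, $\hat N$, $\hat D$ and their pairwise products. With \eqref{eq:pilot}, it shows that $|\tilde\tau-\tau_m|$ and $P_m|\hat g_F-\Pi\phi_m|$ are $O_p(m^{-\gamma})$. Consider all $w\in[\epsilon,1/\epsilon]$ that are constant on classes. Since $1/\epsilon=\log m$, we have $|\hat Pw-P_mw|=o_p(\epsilon)$ uniformly in $w$. For the same reason, the three quantities
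\[
C_m^{-2}\hat P\{(\tilde F-\hat g_{\tilde F})^2/w\},\qquad P_m\{(F-\hat g_F)^2/w\},\qquad P_m(e_m/w)
\]
differ by $o_p(1)$ uniformly in $w$.

In particular, $P_m\hat w\le1-2\epsilon$ with probability tending to one. By Chernoff's inequality, the main part then uses at most $(1-\epsilon)m$ records with probability tending to one, and the budget is not exhausted.

For fixed $\nu\in(0,1/2)$, the function $\Pi\{(1-2\nu)w^*+\nu\}$ satisfies the constraints on $w$ with probability tending to one; on null classes we give it the value $\nu$. By \eqref{eq:Pi}, its value of $P_m(e_m/w)$ has a limit of at most $\Gamma/(1-2\nu)$. Hence $P_m(e_m/\hat w)\le\Gamma+o_p(1)$.

Conversely, use $x^2/w\ge2xt-t^2w$, $P_m\hat w\le1$ and $\hat w\le n/m$. They give
\[
P_m(e_m/\hat w)=P_m(\Pi e_m/\hat w)\ge2P_m\{t(\Pi e_m)^{1/2}\}-\lambda^2-\frac nmP_m(t^2-\lambda^2),
\]
and the right side tends to $\Gamma$ by \eqref{eq:dual}. Therefore
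\begin{equation}\label{eq:alloc}
P_m\{(F-\hat g_F)^2/\hat w\}\overset{p}{\to}\Gamma.
\end{equation}

\paragraph{Step 4: the limit law.}
Given the pilots, the $\Psi_i(H)$ are independent with mean $P_mH$. For bounded $H$, $\Var\{\bar\Psi(H)\}\lesssim1/(m\epsilon)$. Hence \eqref{eq:B} gives $\hat C/C_m\overset{p}{\to}1$ and
\[
(\hat C/C_m)(\hat\tau-\tau_m)=\bar\Psi(F)-P_mF+o_p(m^{-1/2}).
\]
The conditional variance of $\sqrt m\,\bar\Psi(F)$ is
\[
\frac m{n_1}\{\Var(F)-P_m(F-\hat g_F)^2\}+\frac n{n_1}P_m\frac{(F-\hat g_F)^2}{\hat w}.
\]
By \eqref{eq:alloc}, it tends in probability to $\rho(E\phi^2-E\sigma^2)+\Gamma=\cV_h^*(P)$. Each term $\sqrt m\,\Psi_i(F)/n_1$ is bounded by a multiple of $1/(\epsilon\sqrt m)\to0$. The Lindeberg theorem proves efficiency.

The same bound, together with $P_mF=o_p(1)$, shows that $mn_1^{-2}\sum_i\Psi_i(F)^2\overset{p}{\to}\cV^*_h(P)$. Replacing $\tau_m$ by $\hat\tau$ changes the square root of this sum by $O_p\{(m\epsilon)^{-1/2}\}$. So $\hat\cV$ is consistent.

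\paragraph{Step 5: equality in \eqref{eq:LAM}.}
Let $|dP'_m/dP-1|\le M/\sqrt m$, and let $N_F$, $D_F$, $\phi$ and $F$ refer to $P$. The pilots, the anchors and the clusters from the extended reserve comprise $o(m)$ draws. The conditional law of each draw under $P'_m$ is within Kullback--Leibler divergence $O(1/m)$ of its law under $P$. Hence \eqref{eq:pilot} and \eqref{eq:B}, written with $P$ in place of $P_m$, remain true under $P'_m$.

Steps 1, 3 and 4 apply under $P'_m$, with $(\tau_m,C_m,\phi_m)$ held at their values for $P$. They give
\[
\hat\tau-\tau_h(P)=\{\bar\Psi(F)-P'_mF\}+(P'_m-P)F+o_p(m^{-1/2}),
\]
and $\sqrt m$ times the first term converges in law to $N(0,\cV^*_h(P))$. By \eqref{eq:pilot}, the second term is $P'_m\phi+o_p(m^{-1/2})$. By \eqref{eq:diff}, $\sqrt m\{\hat\tau-\tau_h(P'_m)\}$ therefore has the same normal limit. The sequence $P'_m$ was arbitrary, so equality holds in \eqref{eq:LAM}. \qed

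\subsection{Proof of Proposition~\ref{prop:poisson}}

(a) With $m=n$ there is a single stratum, and no anchors are needed. Among the first $\lceil\epsilon n\rceil$ units, keep each phase-2 unit with probability $q_{\min}/q(S)$. Each unit is then kept with probability $q_{\min}$, independently of its record. With probability tending to one, this yields at least $q_{\min}\epsilon n/2$ independent complete records. The pilots and clusters need only $O(\epsilon^2n)$.

Use the other units as the main part, with $q$ in place of $\hat q$. Appendix~\ref{app:eff} applies, and the limiting variance in Step 4 becomes $E\phi^2+E\{(1/q-1)\sigma^2\}=\cV_h(q)$. The negative statement follows from Proposition~\ref{prop:main}(b), because Poisson sampling is a design with budget $n$.

(b) Generate the sample by first marking each unit with probability $\min(1,Cm/n)$, independently of the data, and then subsampling the marked units. With probability tending to one, at most $2Cm$ units are marked. On the family \eqref{eq:pert}, the phase-1 data of the unmarked units have a known law and can be simulated. The experiment can thus be reproduced from $\lceil2Cm\rceil$ independent complete records, and Appendix~\ref{app:lower} applies with $\kappa=1$. \qed

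\end{document}
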